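\documentclass{article}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator*{\E}{\mathbf{E}}
\DeclareMathOperator{\KL}{KL}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\er}{\operatorname{er}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Gaussian Priors Are Nearly Bayes-Optimal for\\ Lifelong Classification in Log-Concave Environments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A lifelong learner turns the tasks it has seen into a prior for the tasks to come. The ideal prior is the task distribution itself, a non-parametric object in high dimension, whereas algorithms derived from PAC-Bayesian bounds usually learn a Gaussian. These bounds show that a good Gaussian can be found. They do not say how much is lost by looking no further.

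In this work we show that little is lost for linear classification whenever the weight vectors of the tasks follow a log-concave distribution, or a mixture of a few such distributions. Let $\er^*$ be the average error of the Bayes-optimal learner that knows the environment. With $m$ examples per task and $\widetilde O(d^2)$ tasks in dimension $d$, an agent that only learns Gaussian priors has average error $O(\er^*\log^2(1/\er^*)+1/m)$. The constant is universal, the input distribution is arbitrary, and no margin is assumed. The number of tasks is optimal up to logarithms. The result extends to adaptively chosen inputs, and there the squared logarithm is optimal among all learners that transfer only a mean and a covariance.
\end{abstract}

\section{Introduction}
A learner that has solved many related problems should need few examples for the next one. There is a natural limit to this effect. If tasks are drawn from a fixed distribution, then experience can at best reveal that distribution, and a learner that knows it should perform Bayesian inference with it. We call this learner the \emph{oracle}. No method of transfer can do better.

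Actual methods transfer much less than a distribution. Typically they keep a prototypical weight vector, a subspace or a kernel. This raises the question we study: \emph{how close to the oracle can one get by transferring so little?}

\paragraph{Lifelong Learning.}
Task environments were introduced by \citet{baxter}. \citet{pl14} gave a PAC-Bayesian analysis in which the prior is itself random and a \emph{hyperposterior} over priors is learned. They derived two algorithms, one that transfers parameters and one that transfers a subspace, and both use Gaussian priors. They point out that the best prior in the sense of \citet{catoni} is in general non-parametric. As directions for further study they name the assumptions that such methods implicitly make about the environment, and multi-modal extensions.

Later work tightened and generalized the bound \citep{amit,rothfuss,riou,zakerinia}, or reduced the number of examples per task needed to select a representation \citep{aliakbarpour,alon}. These results measure the learner against a family of priors, algorithms or representations that is fixed in advance. Comparisons with the oracle are available for regression in Gaussian environments \citep{konobeev}, and for smooth priors over a VC class at rates whose exponent deteriorates with the VC dimension \citep{yang}. Some assumption is needed, since in general the number of tasks must be superpolynomial in the dimension (Section~\ref{sec:tasks}).

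We assume that the distribution $\mu$ of the weight vectors is \emph{log-concave}. This is the standard non-parametric notion of unimodality in high dimension. It includes Gaussian and Laplace distributions, the uniform distribution on any convex body, and the restriction of any of these by convex constraints. We also allow mixtures of $k$ such distributions.

Two natural approaches fail for this class. One could estimate the density of $\mu$, but this suffers from the curse of dimensionality even when the weight vectors are observed exactly \citep{kim}. One could also replace $\mu$ by a Gaussian $\gamma$ and pay $\KL(\mu\|\gamma)$ in the bound. For the uniform distribution on a cube this is of order $d$, which is also the price of learning without any transfer.

In Section~\ref{sec:bound} we prove that the Gaussian with the same second moments as $\mu$ is nevertheless nearly as good as $\mu$, with a loss that is multiplicative and independent of the dimension. The same holds for an agent that has to learn this Gaussian from the tasks. To our knowledge, this is the first comparison with the oracle for classification that holds over a non-parametric class of high-dimensional environments, for all input distributions, with polynomially many tasks. Section~\ref{sec:lower} contains lower bounds.

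Several ideas in the proof come from earlier work. The agent is the weighted majority algorithm of \citet{lw}, run on the two-level model of \citet{pl14}. The link between the oracle's mistakes and the entropy of the labels is due to \citet{hks}. \citet{herbrich} bound the measure of a version space by inscribing a ball, \citet{gilad} study its barycenter under log-concave priors, and \citet{bobkov} relate the entropy of log-concave distributions to the slicing problem. Our Lemma~\ref{lem:info} uses the stochastic localization of \citet{eldan} in the manner of \citet{eldanlehec}, together with a bootstrapping argument of \citet{guan}.

\paragraph{Log-concave distributions.}
We collect the facts that we use. A distribution on $\R^d$ is log-concave if it has a density with a concave logarithm. It is \emph{isotropic} if its mean is zero and its covariance is the identity. Log-concavity is preserved by products, by surjective affine maps and by conditioning on convex sets. There are universal constants $C_0$ and $L$ for which the following statements hold.
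\begin{itemize}
\item[(F1)] Let $u$ be a real log-concave variable with $\E u^2=1$. Then $\Pr(|u|\le s)\le C_0s$ for all $s>0$ \citep{cw}, and $\E e^{|u|/C_0}\le2$ \citep{borell}. If $u\ge0$, then $(\E u)^2\ge\frac12$ \citep{kpb}.
\item[(F2)] An isotropic log-concave density on $\R^l$ is bounded by $L^l$. This is the solution of the slicing problem by \citet{kl}.
\item[(F3)] An isotropic log-concave vector $w$ satisfies $\sum_{j,l}(\E w_iw_jw_l)^2\le8$ for every $i$ \citep[Theorem 1.2 and the proof of Theorem 1.1]{letwin}.
\end{itemize}
We also use the inequality of \citet{sidak}: for centered, jointly Gaussian variables $g_j$ and any $t_j>0$,
\begin{equation}\label{eq:sidak}
\Pr\big(|g_j|<t_j\text{ for all }j\big)\ge\prod\nolimits_j\Pr(|g_j|<t_j).
\end{equation}
We write $\gamma_\Gamma=\mathcal N(0,\Gamma)$. Logarithms are natural, $H$ is the Shannon entropy and $h$ is the binary entropy function. The letters $c$ and $C$ denote positive universal constants that may change from line to line.

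\section{Nearly Bayes-Optimal Lifelong Learning}\label{sec:bound}
A task consists of a weight vector $w\sim\mu$ in $\R^d$ and non-zero inputs $x_1,\dots,x_m$, with labels $y_j=\sign\ip w{x_j}$. The inputs are generated from a random seed $\omega$ that is independent of $w$. They are \emph{oblivious} if they are functions of $\omega$ alone. This covers i.i.d.\ inputs from an arbitrary distribution, which may itself be random and differ between tasks. They are \emph{adaptive} if $x_j$ may also depend on $y_1,\dots,y_{j-1}$. An \emph{environment} consists of $\mu$ and the mechanism that generates the inputs.

The oracle knows the environment. It predicts $y_j$ by its more probable value given $x_1,\dots,x_j$ and $y_1,\dots,y_{j-1}$. We denote its probability of error by $e_j$. Our benchmark is the average of its learning curve,
\begin{equation}
\er^*=\frac1m\sum\nolimits_{j=1}^m e_j .
\end{equation}

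The agent knows nothing about the environment. It meets $n$ independent tasks one after another and predicts every label before seeing it. The labels that it sees, and on which it is scored, may be corrupted in an arbitrary way. We write $\eta$ for the expected fraction of corrupted labels, and $\er_n$ for the expected fraction of mistakes among the agent's $nm$ predictions. For i.i.d.\ examples, $\er_n$ is the transfer risk of the classifier obtained by stopping the agent at a uniformly random time. This classifier has seen fewer than $n$ earlier tasks and fewer than $m$ examples of the new one.

We now define the agent. Let $\mathcal G_\ell$ be the set of positive definite $d\times d$ matrices with integer entries of absolute value at most $2^\ell$. The \emph{hyperprior} $\mathcal P$ picks $k,\ell\ge1$ with probability $2^{-k-\ell}$, draws $\Gamma_1,\dots,\Gamma_k$ independently and uniformly from $\mathcal G_\ell$, and returns the prior $P=\frac1k\sum_{s=1}^k\gamma_{\Gamma_s}$. The agent keeps a weight measure on tuples $(P,v_1,\dots,v_n)$. Initially this is the distribution in which $P\sim\mathcal P$ and the $v_i$ are i.i.d.\ from $P$. On an input $x$ of task $i$ it does the following.
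\begin{enumerate}
\item It predicts the weighted majority of $\sign\ip{v_i}x$.
\item If this was a mistake, it halves the weight of every tuple that voted for the wrong label. Otherwise it changes nothing.
\end{enumerate}
The normalized marginal of the weights on $P$ is the hyperposterior, and it is all that passes from one task to the next. The agent has no parameters to tune.

Our main result compares this agent with the oracle.

\begin{theorem}\label{thm:main}
Let $\mu$ be a mixture of $k$ log-concave distributions on $\R^d$ whose second moment matrices have condition numbers at most $\Lambda$. Let the inputs be oblivious, or adaptive with $m\ge d$. Then for every $n$
\begin{equation}\label{eq:main}
\er_n\le C\left(\er^*\log^2\frac{e}{\er^*}+\eta+\frac{\log(2k)}{m}+\frac{kd^2\log(2d\Lambda)}{nm}\right).
\end{equation}
\end{theorem}

\begin{proof}
For a labeled sample and a set $J\subset\{1,\dots,m\}$ we define the convex cone
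\[
V(J)=\{v\in\R^d:\ \sign\ip v{x_j}=y_j\text{ for all }j\in J\}.
\]
The \emph{version space} is $V=V(\{1,\dots,m\})$. The proof has two main ingredients. The first bounds the Gaussian measure of $V(J)$ in terms of two properties of $V$ under a log-concave distribution: its measure and its barycenter.

\begin{lemma}\label{lem:gauss}
Let $\mu$ be log-concave with second moment matrix $\Sigma=\E ww^\top$, and let $\frac12\Sigma\preceq\Gamma\preceq2\Sigma$. Consider a labeled sample with $\mu(V)=e^{-K}>0$. Put $a=\E[w\mid w\in V]$ and
\[
\alpha=\max\big\{\ip ax^2:\ x\in\operatorname{span}(x_1,\dots,x_m),\ x^\top\Sigma x\le1\big\}.
\]
Then for all $J\subset\{1,\dots,m\}$ and all $t>0$
\begin{equation}\label{eq:gauss}
-\log\gamma_\Gamma(V(J))\le Ct^2\alpha+2K+q(t)\,|J|,
\end{equation}
where $q(t)=-\log\Pr(|g|<t)$ for a standard normal variable $g$.
\end{lemma}

For a single sample, $\alpha$ can be of order $K^2$. The second ingredient shows that on average it is much smaller. Let
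\[
\Psi_N(z)=z\log(e+N/z),\qquad \Psi_N(0)=0 .
\]
This function is concave and increasing in $z$, increasing in $N$, and at least $z$.

\begin{lemma}\label{lem:info}
Let $w$ be isotropic and log-concave in $\R^N$, and let $Y$ be a function of $w$ with finitely many values. Then
\begin{equation}\label{eq:info}
\E\big\|\E[w\mid Y]\big\|^2\le C\,\Psi_N(H(Y)).
\end{equation}
\end{lemma}

The lemmas are proved in Appendices~\ref{app:gauss} and~\ref{app:info}. We first use Lemma~\ref{lem:gauss} to bound the number of mistakes on a fixed sequence of tasks, and then use Lemma~\ref{lem:info} to take the expectation.

Let $\mu_1,\dots,\mu_k$ be the components of $\mu$, with second moment matrices $\Sigma_1,\dots,\Sigma_k$. Rescale $\Sigma_s$ so that its smallest eigenvalue is $d$, and round its entries to the nearest integers. Rounding changes the matrix by at most $d/2$ in operator norm. The result $\Gamma_s$ is therefore within a factor $2$ of a multiple of $\Sigma_s$, and it lies in $\mathcal G_\ell$ for $\ell=\lceil\log_2(2d\Lambda)\rceil$. Rescaling a centered Gaussian does not change the measure of a cone, so Lemma~\ref{lem:gauss} applies to $\mu_s$ and $\Gamma_s$. The prior $P^*=\frac1k\sum_s\gamma_{\Gamma_s}$ satisfies
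\begin{equation}\label{eq:hyper}
-\log\mathcal P(\{P^*\})\le Ckd^2\log(2d\Lambda).
\end{equation}

Let $J_i$ be the set of positions at which the agent errs in task $i$, let $M=\sum_i|J_i|$, and let $F$ be the total number of corrupted labels. Let $V_i(J_i)$ be the cone defined by the uncorrupted labels of task $i$. Each mistake multiplies the total weight by at most $\frac34$. A tuple with $v_i\in V_i(J_i)$ for all $i$ is halved at most $F$ times. Hence
\begin{equation}\label{eq:wm}
\Big(\frac34\Big)^M\ge2^{-F}\,\mathcal P(\{P^*\})\prod\nolimits_{i=1}^nP^*(V_i(J_i)).
\end{equation}
Let $s_i$ be the component that generated task $i$. Let $K_i$ and $\alpha_i$ be the quantities of Lemma~\ref{lem:gauss} for $\mu_{s_i}$ and the full uncorrupted sample of that task. We use $P^*\ge\frac1k\gamma_{\Gamma_{s_i}}$ and apply \eqref{eq:gauss} with $t=2$. Since $q(2)<0.05$ and $\log\frac43>0.28$, the terms $q(2)|J_i|$ are absorbed by the left hand side of \eqref{eq:wm}. Together with \eqref{eq:hyper} this gives
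\begin{equation}\label{eq:det}
M\le C\Big(F+kd^2\log(2d\Lambda)+\sum\nolimits_{i=1}^n(\log k+K_i+\alpha_i)\Big).
\end{equation}

Now consider one task, and condition on its component $s$ and its seed $\omega$. The label vector $Y=(y_1,\dots,y_m)$ is then a function of $w\sim\mu_s$, and its level sets are the version spaces. This is true for adaptive inputs as well. Therefore the conditional expectation of $K$ is the conditional entropy of $Y$, which we denote by $H_{s,\omega}$.

The inputs that can occur with the seed $\omega$ span a space of dimension at most $m$. For oblivious inputs this holds because there are only $m$ of them, and for adaptive inputs because $d\le m$. Choose coordinates in which $\Sigma_s=I$, and let $\bar w$ be the orthogonal projection of $w$ to this span. Then $Y$ is a function of $\bar w$ and $\alpha\le\|\E[\bar w\mid Y]\|^2$. Since $\E\bar w\bar w^\top=I$, we can write $\bar w=b+T\tilde w$, where $\|b\|\le1$, the matrix $T$ has operator norm at most $1$, and $\tilde w$ is isotropic and log-concave. By Lemma~\ref{lem:info}, the conditional expectation of $\alpha$ is at most $1+C\Psi_m(H_{s,\omega})$. Averaging over $s$ and $\omega$ with Jensen's inequality, we obtain
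\begin{equation}\label{eq:avg}
\E K=H(Y\mid s,\omega),\qquad \E\alpha\le1+C\,\Psi_m\big(H(Y\mid s,\omega)\big).
\end{equation}

It remains to compare the entropy with the error of the oracle. The inputs $x_1,\dots,x_j$ are functions of $\omega$ and $y_1,\dots,y_{j-1}$. The chain rule, Fano's inequality and the concavity of $h$ therefore give
\begin{equation}\label{eq:fano}
H(Y\mid s,\omega)\le\sum_{j=1}^mH(y_j\mid x_1,\dots,x_j,y_1,\dots,y_{j-1})\le\sum_{j=1}^mh(e_j)\le m\,h(\er^*).
\end{equation}
For $p\le\frac12$ we have $p\le h(p)\le p\log(e/p)$, and hence $\Psi_m(mh(p))\le Cmp\log^2(e/p)$. Inequality \eqref{eq:main} follows by taking the expectation of \eqref{eq:det}, inserting \eqref{eq:avg} and \eqref{eq:fano}, and dividing by $nm$.
\end{proof}

The terms of \eqref{eq:main} belong to the two levels of the model. The last one is the price of learning the prior. It is the only place where the dimension appears, and it is at most $1/m$ once $n\ge kd^2\log(2d\Lambda)$. This holds for every $m$ when the inputs are oblivious, so each observed task may be far too small to determine its weight vector.

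The first and third terms bound the price of using Gaussians in place of $\mu$. For example, suppose that the oracle's learning curve satisfies $e_j=O(j^{-\beta})$ with $0<\beta<1$. Then for fixed $k$, clean labels and sufficiently many tasks, the agent's error is $O(m^{-\beta}\log^2m)$. Complete knowledge of a log-concave environment thus gives no better exponent than knowledge of its second moments.

In the following sections we relate the theorem to the usual forms of transfer and to the complexity terms of PAC-Bayesian bounds.

\subsection{Parameter and Representation Transfer}
Let $k=1$. The prior that the proof uses is $\gamma_\Sigma$, where $\Sigma$ is the sum of the covariance of $\mu$ and the outer product of its mean. If the tasks are small perturbations of a prototype, the second summand dominates and we recover parameter transfer. If they lie near a subspace, then $\Sigma$ is close to a matrix of low rank and we recover representation transfer. Theorem~\ref{thm:main} shows that one matrix, which combines these two forms of transfer, carries all the useful information about a log-concave environment up to the logarithmic factor.

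For oblivious inputs, the tasks may also lie exactly in an affine subspace on which $\mu$ is log-concave. Suppose that $\E\|w\|^2\le\Lambda$ and that $\E\ip wx^2\ge\|x\|^2$ for every input $x$ that can occur. Put $w'=w+m^{-2}g$ with $g\sim\gamma_I$. This vector is log-concave on $\R^d$, and its second moment matrix has condition number at most $1+\Lambda m^4$. By (F1), each label changes with probability at most $C_0/m^2$. The oracle for $w'$ therefore has error at most $\er^*+C_0/m$. Viewing the labels of $w$ as corrupted labels of $w'$, we obtain \eqref{eq:main} with $1+\Lambda m^4$ in place of $\Lambda$.

One can also compare with an oracle that sees noisy labels. Let the inputs be oblivious, and suppose that each label is flipped independently with a probability that depends on $(w,x_j)$ and is at most $\frac12$. Logistic and probit models are of this kind. Let $\widetilde{\er}^*$ be the average error of the oracle for the noisy labels $\widetilde Y$. Even a learner that knows $w$ has error at least $\eta$, so $\eta\le\widetilde{\er}^*$. Hence
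\[
H(Y\mid\omega)\le H(\widetilde Y\mid\omega)+mh(\eta)\le2m\,h(\widetilde{\er}^*).
\]
Using this in place of \eqref{eq:fano} proves \eqref{eq:main} with $\widetilde{\er}^*$ in place of $\er^*$ and without the term $\eta$.

\subsection{Comparison with the Best Prior}
PAC-Bayesian bounds for lifelong learning judge a prior $P$ by the average of $\KL(Q\|P)$ over the posteriors $Q$ of the tasks. Among posteriors with zero training error, the smallest value of $\KL(Q\|P)$ is $-\log P(V)$. For oblivious inputs, the expectation of this quantity is a cross-entropy. Its minimum over all priors is therefore $K^*=H(Y\mid\omega)$, attained at $P=\mu$. A Gaussian comes close to this non-parametric optimum.

\begin{corollary}
Let $\mu$ be log-concave with second moment matrix $\Sigma$, and let the inputs be oblivious. Then
\begin{equation}
\E\big[-\log\gamma_\Sigma(V)\big]\le C\,(1+K^*)\log^2\Big(e+\frac m{1+K^*}\Big).
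\end{equation}
\end{corollary}
\begin{proof}
Apply \eqref{eq:gauss} with $J=\{1,\dots,m\}$ and $t^2=2\log(e+m/(1+K^*))$. Then $q(t)\le2e^{-t^2/2}\le2(1+K^*)/m$. Now take the expectation, and use \eqref{eq:avg} together with $\Psi_m(K^*)\le\Psi_m(1+K^*)$.
\end{proof}

Without any assumption on how the tasks arise, the agent still competes with every log-concave prior, at the cost of squaring its complexity term.

\begin{corollary}
Consider any sequence of $n$ labeled samples with version spaces $V_1,\dots,V_n$, and let $F$ of the labels be corrupted before the agent sees them. For every log-concave prior $P$ whose second moment matrix has condition number at most $\Lambda$, the agent makes at most
\begin{equation}
C\Big(F+d^2\log(2d\Lambda)+\sum\nolimits_{i=1}^n\big(1-\log P(V_i)\big)^2\Big)
\end{equation}
mistakes.
\end{corollary}
\begin{proof}
The derivation of \eqref{eq:det} is deterministic, so it applies with $k=1$ and $\mu=P$. Let $u=\ip wx$ with $x^\top\Sigma x=1$. By Jensen's inequality and (F1), $\exp(\E[\,|u|\mid w\in V_i]/C_0)\le2e^{K_i}$. Hence $\alpha_i\le C_0^2(1+K_i)^2$.
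\end{proof}

\section{Lower Bounds}\label{sec:lower}
In this section we examine the two costs in Theorem~\ref{thm:main}: the factor $\log^2(e/\er^*)$ and the quadratic number of tasks. All labels are uncorrupted.

\subsection{The Logarithmic Factor}
The first result applies to every learner whose knowledge of $\mu$ consists of its mean and covariance, whether or not it uses a Gaussian prior.

\begin{theorem}\label{thm:log}
For infinitely many $d$ and $m=d$ there is a finite family of log-concave environments with the following properties. All of them have the same mean, the same covariance and the same adaptive input mechanism, and they satisfy $\Lambda\le3$ and $\er^*\le1/m$. Every learner for a single task has expected average error at least $c\log^2(m)/m$ in one of them.
\end{theorem}

\begin{proof}
Let $l\ge1$ be an integer and $p=l^2$. The family is indexed by $\sigma\in\{-1,1\}^p$, and we write $v=\sigma/l$, which is a unit vector. Let $\xi+1$ be a standard exponential variable, and let $\xi',U_1,\dots,U_p$ be uniform on $[-\sqrt3,\sqrt3]$, all independent. Define a \emph{block} $(u,z)\in\R\times\R^p$ by
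\[
u=\frac{\xi+\xi'}{\sqrt2},\qquad z=\frac{\xi-\xi'}{\sqrt2}\,v+(I-vv^\top)U .
\]
For every $\sigma$ the block is isotropic and log-concave. The coordinates of $(I-vv^\top)U$ are at most $2\sqrt3$ in absolute value, and $(\xi-\xi')/\sqrt2\ge u-\sqrt6$. Therefore
\begin{equation}\label{eq:fire}
u\ge7l\quad\text{implies}\quad\sigma_jz_j\ge7-\sqrt6-2\sqrt3>0\ \text{ for all }j.
\end{equation}

The vector $w$ consists of a coordinate $w_0$, uniform on $[1,2]$, and $B=\lceil e^{23l}\rceil$ blocks $(u^b,z^b)$ with the same $\sigma$, all independent. Thus $d=1+B(p+1)$, and the second moment matrix is $\operatorname{diag}(\frac73,1,\dots,1)$. The inputs come in three phases. They first ask for the signs of $u^b-7lw_0$ for $b=1,\dots,B$, until a positive label appears. If this happens at block $b$, they ask next for the signs of the $p$ coordinates of $z^b$. All remaining inputs ask for the sign of $w_0$.

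A learner that knows $\sigma$ can predict $-1$ in the first phase, $\sigma_j$ in the second and $+1$ in the third. By \eqref{eq:fire} it makes at most one mistake, so $\er^*\le1/m$.

Now draw $\sigma$ uniformly. We have $\Pr(u\ge14l)\ge\Pr(\xi\ge14\sqrt2\,l+\sqrt3)\ge e^{-23l}$, so the second phase is reached with probability at least $1-1/e$. The first phase is independent of $\sigma$, and hence the labels of the second phase are independent fair signs. Every learner thus makes at least $p/4$ mistakes in expectation. Finally, $\log m\le Cl$ gives $p\ge c\log^2m$.
\end{proof}

\subsection{The Number of Tasks}\label{sec:tasks}
The second result applies to all agents, and it holds already for Gaussian environments.

\begin{theorem}\label{thm:tasks}
Let $m=d\ge6$, and let $r$ be even with $2\le r\le d$. For every $n$ and every agent there is a Gaussian environment with oblivious inputs, $\Lambda\le2d^9$ and $\er^*\le2/m$, in which
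\begin{equation}\label{eq:tasks}
\er_n\ge\frac cm\,\min\Big\{\frac d{r\log d},\ \frac{dr}n\Big\}.
\end{equation}
\end{theorem}

\begin{proof}
Let $Z_1,\dots,Z_d$ be independent standard Gaussian vectors in $\R^r$, and let $G$ be the matrix with rows $Z_j/\|Z_j\|$. Given $G$, a task has the weight vector $w=Gg+\varepsilon g'$, where $g$ and $g'$ are independent standard Gaussian vectors and $\varepsilon=d^{-4}$. Since $\|G\|^2\le d$, we have $\Lambda\le2d^9$. With probability $\pi_0=1/(r\log_2(d+1))$ the task is \emph{informative}, and its inputs are the $d$ standard basis vectors in order. Otherwise all its inputs equal the first basis vector.

Each coordinate of $w$ differs in sign from that of $Gg$ with probability at most $\varepsilon$. By Sauer's lemma, $Gg$ has at most $(d+1)^r$ sign patterns. On an informative task, the majority vote over the patterns that are still consistent therefore makes at most $r\log_2(d+1)+d^2\varepsilon\le1/\pi_0+1$ mistakes in expectation. On any other task one mistake suffices. Hence $m\er^*\le2$.

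We bound the error of the agent on average over $G$. Condition on the set of informative tasks, and reveal to the agent the vector $g$ and the first coordinate of $w$ for every task. Let $g_1,g_2,\dots$ be the vectors $g$ of the informative tasks. Consider coordinate $j\ge2$ in the $i$-th of them, where $i\le r/2$.

Suppose first that $\varepsilon=0$ in the coordinates $j\ge2$, so that the label is $\sign\ip{Z_j}{g_i}$. Let $\vartheta$ be the angle between $g_i$ and the span of $g_1,\dots,g_{i-1}$, with $\vartheta=\pi/2$ for $i=1$. Even given all other rows and the values $\ip{Z_j}{g_1},\dots,\ip{Z_j}{g_{i-1}}$, the best guess is wrong with probability $\vartheta/\pi$. Moreover, $\E\vartheta\ge\E\sin^2\vartheta=(r-i+1)/r\ge\frac12$.

Restoring $\varepsilon$ changes one of the labels of the first $r/2$ informative tasks with probability at most $d^2\varepsilon$. Each of the predictions considered is therefore wrong with probability at least $\frac1{2\pi}-d^{-2}\ge\frac18$. The number $X$ of informative tasks is binomial, so $\E\min\{X,r/2\}\ge\frac12\min\{n\pi_0,r/2\}$. (For $n\pi_0\ge r/2$ the median of $X$ is at least $r/2$. For smaller $\pi_0$, use that the left hand side is concave in $\pi_0$.) The expected total number of mistakes is thus at least $\frac{d-1}{16}\min\{n\pi_0,r/2\}$, which gives \eqref{eq:tasks}.
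\end{proof}

For $1\le D\le d/(2\log d)$, choose $r$ of order $d/(D\log d)$. Then \eqref{eq:tasks} gives $\er_n\ge cD/m$ for all $n\le d^2/(D^2\log d)$. Every agent therefore needs $d^2/\operatorname{polylog}(d)$ tasks to come within a polylogarithmic factor of $\er^*+1/m$. By Theorem~\ref{thm:main}, $O(d^2\log d)$ tasks suffice in these environments.

The dependence on $k$ cannot be removed either. Let $\mu$ be uniform on $k$ random vectors from $\{-1,1\}^d$, or on small balls around them, and let the inputs be the standard basis. The oracle makes at most $\log_2k$ mistakes per task. Each of the first $k/2$ tasks uses a new one of the $k$ vectors with probability at least $\frac12$, so every agent has $\er_n\ge\frac14$ on average for $n\le k/2$. For $k=2^{\lfloor\sqrt d\rfloor}$ we have $\er^*\le1/\sqrt d$. This shows that no analogue of Theorem~\ref{thm:main} with polynomially many tasks holds for arbitrary environments.

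\section{Conclusion}
We compared lifelong learning with Gaussian priors to the best that any learner could do. For linear classification in a log-concave environment, the second moments of the weight vectors suffice for an average error of $O(\er^*\log^2(1/\er^*)+1/m)$, in every dimension and for every input distribution (Theorem~\ref{thm:main}). A hyperposterior reaches this error after a nearly optimal number of tasks, and mixtures of Gaussians play the same role in multi-modal environments.

Three questions remain open. Theorem~\ref{thm:log} uses adaptive inputs and concerns learners that know only two moments, so the logarithmic factors might be reduced for i.i.d.\ inputs or by transferring more. Our benchmark is the oracle's error averaged over the sample sizes below $m$, and we make no claim about its error at a single sample size. Finally, our guarantee is statistical, and we do not know when the hyperposterior can be approximated efficiently.

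\appendix
\section{Proof of Lemma~\ref{lem:gauss}}\label{app:gauss}
The idea is that the barycenter of $V$ has a constant margin with respect to an ellipsoid, and that this ellipsoid has few short axes.

Replacing $w$ by $\Sigma^{-1/2}w$ and $x_j$ by $\Sigma^{1/2}x_j$, we may assume that $\Sigma=I$. Membership in $V(J)$ depends only on the orthogonal projection to the span of the inputs. Passing to marginals, we may therefore assume that this span is all of $\R^d$. Then $\alpha=\|a\|^2$ and $\frac12I\preceq\Gamma\preceq2I$.

Let $\nu$ be $\mu$ conditioned on $V$. It is log-concave, and $\nu\le e^K\mu$. Put $R=\E_{w\sim\nu}ww^\top$. Under $\nu$, the variable $y_j\ip w{x_j}$ is non-negative and log-concave. By (F1),
\begin{equation}\label{eq:margin}
y_j\ip a{x_j}\ge\big(\tfrac12\,x_j^\top Rx_j\big)^{1/2}\qquad\text{for all }j.
\end{equation}

Let $r_1\le\dots\le r_d$ be the eigenvalues of $R$, and let $\rho=\min\{1/(2\pi eL^2),\,1/(8C_0^2)\}$. With $\log_+=\max\{\log,0\}$, we claim that
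\begin{equation}\label{eq:spectrum}
\sum\nolimits_{i=1}^d\log_+(\rho/r_i)\le4K.
\end{equation}

We start with $r_1$. Let $\theta$ be a unit eigenvector for $r_1$ and $u=\ip w\theta$. Markov's inequality gives $\nu(|u|\le\sqrt{2r_1})\ge\frac12$. Under $\mu$ we have $\E u^2=1$, so (F1) gives $\frac12e^{-K}\le C_0\sqrt{2r_1}$. Hence $\log_+(\rho/r_1)\le2K$.

For the other eigenvalues, choose a linear hyperplane orthogonal to the mean of $\mu$. The marginal of $\mu$ on any subspace of this hyperplane is isotropic. Let $r'_1\le\dots\le r'_{d-1}$ be the eigenvalues of the quadratic form $R$ restricted to the hyperplane. Suppose that $l\ge1$ of them are smaller than $\rho$, and consider the span of the corresponding eigenvectors. By (F2), the marginal of $\nu$ on this span has a density bounded by $e^KL^l$. Its differential entropy is therefore at least $-K-l\log L$. This entropy is also at most that of the centered Gaussian with the same second moments, which is $\frac12\sum_{i\le l}\log(2\pi e\,r'_i)$. It follows that
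\[
\sum\nolimits_{i=1}^{d-1}\log_+(\rho/r'_i)\le2K,
\]
and this is trivially true for $l=0$. By Cauchy's interlacing theorem $r_{i+1}\ge r'_i$, which proves \eqref{eq:spectrum}.

We now pass to coordinates in which $\gamma_\Gamma$ is the standard Gaussian. Put $\tilde a=\Gamma^{-1/2}a$, $\tilde x_j=\Gamma^{1/2}x_j$ and $\tilde R=\Gamma^{-1/2}R\,\Gamma^{-1/2}$. Then $\|\tilde a\|^2\le2\alpha$, and the $i$-th smallest eigenvalue of $\tilde R$ is at least $r_i/2$. Let $S$ be the matrix obtained from $2\tilde R/\rho$ by replacing all eigenvalues larger than $1$ by $1$. By \eqref{eq:spectrum} and \eqref{eq:margin},
\begin{equation}\label{eq:S}
S\preceq I,\qquad\det S\ge e^{-4K},\qquad(\tilde x_j^\top S\tilde x_j)^{1/2}\le\frac2{\sqrt\rho}\,y_j\ip{\tilde a}{\tilde x_j}.
\end{equation}
Define the symmetric set
\[
W=\big\{z:\ |\ip z{\tilde x_j}|<t\,(\tilde x_j^\top S\tilde x_j)^{1/2}\text{ for all }j\in J\big\}
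\]
and the point $b=2t\tilde a/\sqrt\rho$. The last inequality in \eqref{eq:S} shows that $b+W\subset\Gamma^{-1/2}V(J)$. Consequently
\begin{align*}
\gamma_\Gamma(V(J))\ge\gamma_I(b+W)
&\ge e^{-\|b\|^2/2}\,\gamma_I(W)\\
&\ge e^{-\|b\|^2/2}(\det S)^{1/2}\,\gamma_S(W)\\
&\ge\exp\big(-4t^2\alpha/\rho-2K-q(t)|J|\big).
\end{align*}
The second inequality uses the symmetry of $W$, which gives $\int_We^{-\ip bz}d\gamma_I=\int_W\cosh\ip bz\,d\gamma_I\ge\gamma_I(W)$. The third compares the two densities, using $S\preceq I$. The last uses \eqref{eq:S} and \eqref{eq:sidak}. This proves \eqref{eq:gauss}. \qed

\section{Proof of Lemma~\ref{lem:info}}\label{app:info}
We may assume that the distribution $\mu$ of $w$ has compact support. For the general case, condition $w$ on a large ball, make the result isotropic by an affine map, and let the radius tend to infinity. Both sides of \eqref{eq:info} converge, because $Y$ has finitely many values. We may also assume that $H(Y)>0$.

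We recall the basic properties of stochastic localization \citep{eldan,eldanlehec,kl}. Let $B_t$ be a standard Brownian motion independent of $w$, and let $\theta_t=tw+B_t$. The conditional distribution $\mu_t$ of $w$ given $(\theta_s)_{s\le t}$ is proportional to $e^{\ip{\theta_t}x-t\|x\|^2/2}\mu(dx)$. Let $b_t$ be its mean, $A_t$ its covariance, and $\xi_t$ its tensor of centered third moments. Then $b_0=0$ and $A_0=I$, and there is a standard Brownian motion $W_t$ in the filtration of $\theta$ such that
\begin{equation}\label{eq:sl}
db_t=A_t\,dW_t,\qquad d(A_t)_{ij}=\sum\nolimits_l(\xi_t)_{ijl}\,dW_{t,l}-(A_t^2)_{ij}\,dt .
\end{equation}
By the inequality of \citet{bl}, $\mu_t$ and all its exponential tilts have covariance at most $I/t$. In particular, the eigenvalues $\lambda_1,\dots,\lambda_N$ of $A_t$ are at most $1/t$.

\paragraph{Step 1: large eigenvalues are rare.}
Let $\tau(t)=\E\sum_i\lambda_i^2\,\mathbf 1\{\lambda_i\ge6\}$. We show that there are universal constants $c_1>0$ and $t_*\in(0,1)$ such that
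\begin{equation}\label{eq:tail}
\tau(t)\le Ne^{-c_1/t}\qquad\text{for }0<t\le t_*.
\end{equation}
The test function and the iteration over time scales follow \citet{guan}. The use of (F3) gives the exponent $1/t$.

Let $f$ be an increasing convex $C^2$ function with non-decreasing $f''$. We apply It\^o's formula to $\tr f(A_t)$. In an eigenbasis of $A_t$, the drift is
\[
-\sum_i\lambda_i^2f'(\lambda_i)+\frac12\sum_{i,j,l}\frac{f'(\lambda_i)-f'(\lambda_j)}{\lambda_i-\lambda_j}\,\xi_{ijl}^2,
\]
where the quotient means $f''(\lambda_i)$ if $\lambda_i=\lambda_j$. Write $\xi_{ijl}^2=\lambda_i\lambda_j\lambda_l\,\zeta_{ijl}^2$. The symmetric tensor $\zeta$ contains the third moments of the isotropic version of $\mu_t$, so $\sum_{j,l}\zeta_{ijl}^2\le8$ by (F3). If $\lambda$ is the largest of $\lambda_i,\lambda_j,\lambda_l$, then the corresponding summand is at most $\lambda^3f''(\lambda)\zeta_{ijl}^2$. The largest eigenvalue can occupy any of the three positions, so the drift is at most
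\begin{equation}\label{eq:drift}
12\sum\nolimits_i\lambda_i^3f''(\lambda_i).
\end{equation}

Fix $T\in(0,1)$, and put $D=12\cdot6^3$ and $\beta=1/(DT)$. We choose $f(\lambda)=\varphi(\beta(\lambda-3))$, where $\varphi(u)=e^u$ for $u\le0$ and $\varphi(u)=1+u+u^2/2$ for $u\ge0$. Then $f''\le\beta^2f$ everywhere. For $\lambda\ge6$ we have $f''(\lambda)=\beta^2$ and $f(\lambda)\ge\beta^2\lambda^2/8$.

Let $g(t)=\E\tr f(A_t)$. All coefficients in \eqref{eq:sl} are bounded, so the martingale part does not contribute to $g$. Splitting \eqref{eq:drift} at $\lambda_i=6$ and using $\lambda_i\le1/t$, we obtain
\[
g'(t)\le D\beta^2g(t)+\frac{12\beta^2\tau(t)}t,\qquad\beta^2\tau(t)\le8g(t),\qquad g(0)=Ne^{-2\beta}.
\]
The function $G(t)=e^{-D\beta^2t}g(t)$ therefore satisfies both $G'\le12\beta^2\tau/t$ and $G'\le96\,G/t$. We use the first inequality on $(0,T^2]$ and the second on $[T^2,T]$. Since $D\beta^2T=\beta$, this gives
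\begin{equation}\label{eq:boot}
\tau(T)\le\frac{8e^\beta}{\beta^2}\,T^{-96}\Big(Ne^{-2\beta}+12\beta^2\int_0^{T^2}\frac{\tau(t)}t\,dt\Big).
\end{equation}

Call $t$ \emph{good} if $\tau(t)\le Ne^{-1/\sqrt t}$. Suppose that all $t\le T^2$ are good. Then the integral in \eqref{eq:boot} is at most $2Ne^{-1/T}=2Ne^{-D\beta}$, and
\[
\tau(T)\le8N(D\beta)^{96}\big(\beta^{-2}e^{-\beta}+24e^{-(D-1)\beta}\big).
\]
If $T$ is at most a small universal constant $t_*$, the right hand side is at most $Ne^{-\beta/2}=Ne^{-1/(2DT)}$, and this in turn is at most $Ne^{-1/\sqrt T}$. So \eqref{eq:tail} holds at $T$ with $c_1=1/(2D)$, and $T$ is good.

To start the iteration, recall that $A_0=I$, and that $A_t$ and the coefficients in \eqref{eq:sl} are bounded by constants that depend on $\mu$. The exponential martingale inequality gives $\tau(t)\le C_\mu e^{-c_\mu/t}$ for some positive constants $C_\mu$ and $c_\mu$. Hence all $t$ in some interval $(0,t_1]$ are good. By the previous paragraph, all $t\le\min\{t_*,\sqrt{t_1}\}$ are then good and satisfy \eqref{eq:tail}. After finitely many repetitions we reach $t_*$, which proves \eqref{eq:tail}.

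\paragraph{Step 2: decomposition of $w$.}
Call a random vector $u$ \emph{$\kappa$-subgaussian} if $\E e^{\ip vu}\le e^{\kappa\|v\|^2/2}$ for all $v$. For such a vector and a value $y$ of probability $p_y>0$, Jensen's inequality gives
\[
\ip v{\E[u\mid Y=y]}\le\kappa\|v\|^2/2+\log(1/p_y).
\]
Optimizing over $v$ and averaging over $y$, we get
\begin{equation}\label{eq:subg}
\E\big\|\E[u\mid Y]\big\|^2\le2\kappa H(Y).
\end{equation}

Let $T\le t_*$. Write $A_t=A_t^-+A_t^+$, where $A_t^-$ contains the eigenvalues smaller than $6$ and $A_t^+$ the others. By \eqref{eq:sl},
\[
w=(w-b_T)+\int_0^TA_t^-\,dW_t+\int_0^TA_t^+\,dW_t .
\]
The first summand is $(1/T)$-subgaussian, because the logarithmic Laplace transform of $\mu_T$ has Hessian at most $I/T$. The second is $36T$-subgaussian, because its quadratic variation in every unit direction is at most $36T$. The third has expected squared norm $\int_0^T\tau(t)\,dt\le Ne^{-c_1/T}$, by \eqref{eq:tail}. We apply \eqref{eq:subg} to the first two summands and Jensen's inequality to the third, and obtain
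\[
\E\big\|\E[w\mid Y]\big\|^2\le3\Big(\frac{2H(Y)}T+72\,T\,H(Y)+Ne^{-c_1/T}\Big).
\]
For $T=\min\{t_*,\ c_1/\log(e+N/H(Y))\}$ the last term in the parentheses is at most $H(Y)$, and \eqref{eq:info} follows. \qed

\end{document}
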